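\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathscr C}
\newcommand{\vv}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Lyapunov exponents and the accuracy of parameter estimation for dissipative path-distribution dependent SDEs with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately $p$ parameters of a path-distribution dependent stochastic differential equation can be estimated from one trajectory, sampled with step $\delta$ up to a large time $T$. The coefficients are smooth, the equation is dissipative when its law is frozen, and the interaction is bounded but may be arbitrarily strong. Given a family with $q>p$ parameters, let $s_1\ge\dots\ge s_q$ be the principal sensitivities of the mean path to these parameters; their growth rates are Lyapunov exponents of the flow of laws. Fix $\beta>0$, and then a sufficiently small dispersion $\vv$ and step $\delta$. For almost every affine $p$-dimensional subfamily, an estimator built from a least squares contrast has error at most $\e^{\beta T}/s_{p+1}$ for large $T$. No ergodicity, hyperbolicity or identifiability is assumed. If the initial segment is known and the diffusion coefficient is uniformly elliptic and depends on the path alone, then every estimator eventually has error at least $\e^{-\beta T}/s_p$ at almost every parameter. Examples with prescribed exponents show that the $(p+1)$-th exponent cannot be improved in general, although the Fisher information points to the $p$-th.
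\end{abstract}

\section{Introduction}

Estimation of a drift parameter from discrete observations of a stochastic differential equation (SDE) with small noise is a classical subject; see, e.g., \cite{GS,SU} for diffusions and \cite{NS} for equations with delay. Ren and Wu \cite{RW,RW2} took up the problem for SDEs whose coefficients depend on a segment of the path and on the law of that segment. Working on a fixed time interval, they studied a least squares estimator based on the Euler scheme, whose error has the order of the dispersion parameter $\vv$.

On a fixed interval the law collapses to a Dirac mass as $\vv\to0$, and the rate is the same as for an equation without distribution dependence. Long horizons have been studied for laws that settle at an equilibrium \cite{GL,PZ,SKPP}, where the rates obtained are polynomial. Neither regime shows the full effect of the law, which is a deterministic object whose response to a change of parameter can build up for ever. When the drift does not involve the law and is Lipschitz in the parameter, and the noise is known and nondegenerate, Girsanov's theorem shows that parameters at distance $o(T^{-1/2})$ cannot be told apart by time $T$. When the drift does involve the law, the flow of laws may be chaotic, and the Fisher information of one trajectory may grow exponentially even though all its moments stay bounded. How much of this information can an estimator use?

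The same question is an old one for deterministic chaos observed with noise; see the survey \cite{MMP}. Berliner \cite{Be} pointed out how irregular the likelihood becomes. Horbelt and Timmer \cite{HT} found exponential scaling of the precision numerically, and Mar\`o and Bonanno \cite{MB} related linearized confidence regions to Lyapunov exponents. On the negative side, homoclinic pairs prevent consistent recovery of the state under Gaussian noise \cite{La,LN}, and there is a threshold effect in the estimation of chaotic sequences \cite{HM}. Consistency of maximum likelihood is proved for some systems in \cite{MMNP}. We know of no published theorem that determines, for general smooth systems at a fixed noise level, what exponential accuracy is available.

We give such a theorem. Our equations have smooth coefficients, which are bounded apart from a linear confinement, and they are dissipative when the law is frozen. We start with a family of equations indexed by $w\in\R^q$ and measure the response of the mean path up to time $T$ by numbers $s_1(w,T)\ge\dots\ge s_q(w,T)\ge1$. The statistical model is a subfamily $w=a+V\theta$, with $\theta\in\R^p$ and $p<q$. Given $\beta>0$, we fix a sufficiently small dispersion and sampling step, and prove that almost surely, for large $T$,
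\begin{equation}\label{main}
\frac{\e^{-\beta T}}{s_p(w_0,T)}\le|\hat\theta_n-\theta_0|\le\frac{\e^{\beta T}}{s_{p+1}(w_0,T)}.
\end{equation}
The upper bound (Theorem \ref{upper}) holds for an explicit estimator and almost every $(a,V)$. The lower bound (Theorem \ref{lower}) holds for every estimator and almost every $\theta_0$, provided that the initial segment is known and the diffusion coefficient is uniformly elliptic and depends on the path alone.

So if $s_i$ grows like $\e^{\lambda_iT}$, then under these conditions the best exponent of the error lies, up to $\beta$, between $\lambda_{p+1}$ and $\lambda_p$. The Cram\'er--Rao bound suggests $\lambda_p$. Theorem \ref{sharp} shows that this suggestion is wrong in general: for any prescribed exponents there is a family in which $\lambda_{p+1}$ is optimal for almost every subfamily. In this sense, estimating $p$ parameters exponentially fast takes $p+1$ unstable directions. Both bounds carry over to smooth ordinary and delay differential equations with bounded orbits, observed in small Gaussian noise (Corollary \ref{det}).

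The reason for the index $p+1$ is as follows. In a family with $p+1$ parameters, the data confine the parameter, among points of comparable sensitivity, to a short list of balls of radius $1/s_{p+1}$. A typical hyperplane through the true value misses the distant balls on the list. To bound the length of the list we show that the law is controlled by the history of its mean, at the level of derivatives of high order, and then use the reparametrization method of Yomdin and Gromov \cite{Y87,Gr}. Our covering lemma is modelled on the entropy estimates of Buzzi \cite{Bz} and Burguet \cite{Bu}. The hyperplane step borrows from Marstrand's slicing method \cite{Ma} and from list decoding with side information \cite{Gu}.

There are limits to what we prove. For an individual model with $\lambda_{p+1}<\lambda_p$ we do not locate the best exponent within the gap. We do not offer an efficient algorithm. Finally, \eqref{main} does not say whether the exponents of a given equation are positive. For scalar delay equations with long memory, many positive exponents are observed numerically \cite{Fa}; we prove positivity in Example \ref{cat} and under a cone condition on the noiseless equation.

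Section \ref{s2} contains the assumptions and the estimator. The upper bound is proved in Section \ref{s3}, the lower bounds in Section \ref{s4}, and the cone criterion in Section \ref{s5}. The letter $C$ denotes constants that may vary between occurrences and never depend on time or on the sample size.

\section{Preliminaries}\label{s2}

Fix $r_0>0$ and equip $\CC=C([-r_0,0];\R^d)$ with the uniform norm $\|\cdot\|_\infty$. The segment of a path $x$ at time $t$ is $x_t=x(t+\cdot)\in\CC$. For a random variable $Z$ in a normed space, $\mathscr L_Z$ is its law and $\|Z\|_{L^\nu}=(\E\|Z\|^\nu)^{1/\nu}$. We write $\mu(f)=\int f\dd\mu$, $A^*$ for a transpose and $\vol$ for Lebesgue measure. Let $B$ be a finite-dimensional Brownian motion with filtration $(\mathscr F_t)$. For $\vv\in(0,1]$ and $w\in\R^q$, consider
\begin{equation}\label{sde}
\mathrm dX^w(t)=b(X^w_t,\mathscr L_{X^w_t},w)\dd t+\vv\,\sigma(X^w_t,\mathscr L_{X^w_t},w)\dd B(t),\qquad X^w_0=\xi^w\in\CC .
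\end{equation}
Our standing assumptions are the following.
\begin{enumerate}
\item[({\bf A1})] There are $\kappa>0$, a map $\phi$ from $\CC\times\CC$ to a separable Banach space, and maps $F,G$ such that
\[
b(\zeta,\mu,w)=-\kappa\zeta(0)+F\big(\zeta,\mu(\phi(\zeta,\cdot)),w\big),\qquad
\sigma(\zeta,\mu,w)=G\big(\zeta,\mu(\phi(\zeta,\cdot)),w\big).
\]
The maps $F$, $G$ and $w\mapsto\xi^w$ are bounded. These maps and $\phi$ have bounded Fr\'echet derivatives of every order $\ge1$.
\item[({\bf A2})] There is $\ell<\kappa$ such that $\zeta\mapsto F(\zeta,\mu(\phi(\zeta,\cdot)),w)$ is $\ell$-Lipschitz for every $w$ and every law $\mu$ with finite second moment.
\end{enumerate}
For the lower bound we add:
\begin{enumerate}
\item[({\bf B})] $\xi^w$ does not depend on $w$, $\sigma$ depends on $\zeta$ alone, and $\sigma\sigma^*$ is uniformly positive definite.
\end{enumerate}
The coefficients are Lipschitz, so \eqref{sde} has a unique strong solution; see \cite{HRW}. Note that ({\bf A2}) imposes no smallness on the dependence on $\mu$.

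Let $m^w(t)=\E X^w(t)$. It is smooth in $w$, as we check in Section \ref{s3}. Define a norm on $\R^q$ and its principal values, the \emph{sensitivities}, by
\begin{equation}\label{si}
|h|_{w,T}=\max\Big\{|h|,\sup_{0\le t\le T}|\nabla_wm^w(t)h|\Big\},\qquad
s_i(w,T)=\max_{\dim E=i}\ \min_{h\in E,\,|h|=1}|h|_{w,T},
\end{equation}
where $E$ runs over linear subspaces. In general they depend on $\vv$. We call the limits of $T^{-1}\log s_i(w,T)$ the Lyapunov exponents, but our theorems do not need these limits to exist. We shall often use John's theorem: a norm on $\R^k$ is within a factor $\sqrt k$ of a Euclidean norm.

Let $1\le p<q$ and let $\Theta\subset\R^p$ be open and bounded. For known $a\in\R^q$ and $V\in\R^{q\times p}$, the statistical model is \eqref{sde} with $w=a+V\theta$, $\theta\in\Theta$. The true value is $\theta_0$, and $w_0=a+V\theta_0$. We observe $X=X^{w_0}$ at the times $t_k=k\delta$, $1\le k\le n$, where $\delta\in(0,1]$. Throughout, $T=n\delta$, and $n\to\infty$ with $\vv$ and $\delta$ fixed. The contrast function and the set of well-fitting parameters are
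\begin{equation}\label{contrast}
\Psi_n(\theta)=\frac1n\sum_{k=1}^n|X(t_k)-m^{a+V\theta}(t_k)|^2,\qquad
\Theta_n=\{\theta\in\Theta:\Psi_n(\theta)\le\vv\}.
\end{equation}
The estimator $\hat\theta_n$ is the vector of the smallest medians of the coordinates under the uniform distribution on $\Theta_n$. If $\vol\Theta_n=0$, put $\hat\theta_n=0$. We also use the pseudometric
\[
d_n(w,w')=\Big(\frac1n\sum_{k=1}^n|m^w(t_k)-m^{w'}(t_k)|^2\Big)^{1/2}.
\]

\begin{rem}
The contrast is of trajectory-fitting type; cf.\ \cite{Ku}. In the contrast of \cite{RW} the law is held fixed while $\theta$ varies. In \eqref{contrast} it moves with $\theta$, and this is the source of the accuracy. We take a median because our argument controls most points of $\Theta_n$, but not necessarily the minimizer of $\Psi_n$. The estimator uses neither the sensitivities nor the ambient family.
\end{rem}

\begin{rem}
A family given only for $w$ in a bounded set can be extended by a smooth cutoff. For instance, the drift $w_1+w_2\int b_0(\zeta,\zeta')\mu(\mathrm d\zeta')$ of the example in \cite{RW} is covered when $b_0$ and its derivatives are bounded and a sufficiently strong confinement $-\kappa\zeta(0)$ is added.
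\end{rem}

\begin{rem}\label{embed}
Dissipativity does not make the flow of laws simple. Consider
\begin{equation}\label{dde}
\dot x^w(t)=f(x^w_t,w),\qquad x^w_0=\xi^w,
\end{equation}
where $f$ and $w\mapsto\xi^w$ are bounded with bounded derivatives of all orders, and $\sup_{w,t}|x^w(t)|<\infty$. Let $\pi$ be smooth, compactly supported and equal to the identity on a ball containing all orbits. With $\bar\mu=\int\zeta'\mu(\mathrm d\zeta')\in\CC$, the drift
\[
b(\zeta,\mu,w)=-\zeta(0)+\pi(\bar\mu(0))+f(\bar\mu,w)
\]
satisfies ({\bf A1}) and ({\bf A2}), and $m^w=x^w$. If \eqref{dde} is an ordinary differential equation and $w$ is its initial point, then at a Lyapunov regular point our exponents are the positive parts of the usual ones.
\end{rem}

\section{The rate of convergence of the estimator}\label{s3}

\begin{thm}\label{upper}
Assume {\rm({\bf A1})} and {\rm({\bf A2})}. For every $\beta>0$ there is $\vv_0>0$ with the following property. Let $\vv,\delta\in(0,\vv_0]$ and $\theta_0\in\Theta$. Then for Lebesgue almost every $(a,V)$, almost surely,
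\[
|\hat\theta_n-\theta_0|\le\frac{\e^{\beta T}}{s_{p+1}(w_0,T)}\qquad\text{for all large }n .
\]
\end{thm}

We prove this through a series of lemmas. In the first three, the constants do not depend on $w$, $\vv$ or $\delta$. We begin with an inequality of Halanay type.

\begin{lem}\label{halanay}
Let $y_0=0$ and $\mathrm dy=\{-\kappa y+u+f\}\dd t+H\dd B$, where the coefficients are progressively measurable and $|u(t)|\le\ell\|y_t\|_\infty$. For integers $i\ge0$ put
\[
N_i=\sup_{i\le s\le i+1}\Big|\int_i^s\e^{\kappa(v-i)}\{f(v)\dd v+H(v)\dd B(v)\}\Big| .
\]
There is $c>0$ such that, for $\nu\ge2$,
\begin{equation}\label{hal}
\|y_t\|_\infty\le C\sum_{0\le i\le t}\e^{-c(t-i)}N_i,\qquad
\|y_t\|_{L^\nu}\le C_\nu\sup_{s\le t}\big(\|f(s)\|_{L^\nu}+\|H(s)\|_{L^\nu}\big).
\end{equation}
\end{lem}

\begin{proof}
Choose $c\in(0,\kappa)$ with $\vartheta:=\ell\e^{cr_0}/(\kappa-c)<1$. Variation of constants gives
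\[
|y(t)|\le\ell\int_0^t\e^{-\kappa(t-s)}\|y_s\|_\infty\dd s+\sum_{i\le t}\e^{-\kappa(t-i)}N_i .
\]
Put $M(t)=\sup_{s\le t}\e^{cs}|y(s)|$. Since $\|y_s\|_\infty\le\e^{-c(s-r_0)}M(s)$, we get $M(t)\le\vartheta M(t)+\sum_{i\le t}\e^{ci}N_i$. This is the first bound. For the second, replace $f$ and $H$ by $0$ after time $t$, and estimate $N_i$ by the inequalities of Minkowski and Burkholder--Davis--Gundy.
\end{proof}

\begin{lem}\label{mean}
We have $|m^w(t)|+|\dot m^w(t)|\le C$ and $\|X^w_t-m^w_t\|_{L^\nu}\le C_\nu\vv$ for $t>0$ and $\nu\ge2$. Moreover, almost surely,
\begin{equation}\label{noise}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n|X^w(t_k)-m^w(t_k)|^2\le C\vv^2 .
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from $\dot m=-\kappa m+\E F$. Let $x$ solve the deterministic equation $\dot x=b(x_t,\mathscr L_{X^w_t},w)$ with $x_0=\xi^w$. By ({\bf A2}), Lemma \ref{halanay} applies to $y=X^w-x$ with $f=0$ and $\|H\|\le C\vv$. As $X^w-m^w=y-\E y$, the moment bound follows. By \eqref{hal} and the Cauchy--Schwarz inequality,
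\[
\frac1n\sum_{k=1}^n|y(t_k)|^2\le\frac Cn\sum_{k=1}^n\sum_{i\le t_k}\e^{-c(t_k-i)}N_i^2\le\frac CT\sum_{i\le T}N_i^2 .
\]
Since $\E(N_i^4\mid\mathscr F_i)\le C\vv^4$, the strong law for martingale differences gives \eqref{noise}.
\end{proof}

We next differentiate in the parameter. The map $w\mapsto X^w$ is smooth into $L^\nu(\Omega;C([-r_0,t];\R^d))$ for all $t$ and $\nu$. To see this, consider the Picard iterates of \eqref{sde}. They are smooth into all these spaces, by Taylor's formula and H\"older's inequality. A derivative of order $j$ of a coefficient is linear, with bounded coefficients, in the $j$-th derivative of the iterate, plus terms that involve only lower derivatives. Induction on $j$ and Gronwall's inequality therefore bound all derivatives, uniformly in $w$ and in the iterate. The iterates converge uniformly in $w$, and the inequality $\sup\|Du\|^2\le C\sup\|u\|\sup\|D^2u\|$ gives convergence of all derivatives. In particular, the derivatives of $X^w$ solve the formally differentiated equations.

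Let $Q=(0,1)^k$. The next lemma says that the mean controls the whole solution. It is important that $\Lambda$ does not depend on $r$.

\begin{lem}\label{slave}
There are $\Lambda\ge1$ and decreasing sequences $\vv_r,\rho_r\in(0,1]$, $r\ge1$, with the following property. Let $\vv\le\vv_r$, let $\mathbf w:Q\to\R^q$ be $C^r$, fix $x\in Q$, and put
\[
D(t)=\max_{1\le|\alpha|\le r}\max\Big\{|\partial^\alpha\mathbf w(x)|,\sup_{-r_0\le s\le t}|\partial_x^\alpha m^{\mathbf w(x)}(s)|\Big\}.
\]
If $t,L\ge0$ and $\e^{\Lambda L}D(t)\le\rho_r$, then
\[
\max_i\sup_{s\le t}\|\partial_{x_i}X_s^{\mathbf w(x)}\|_{L^2}\le3D(t)\qquad\text{and}\qquad D(t+L)\le\e^{\Lambda L}D(t).
\]
\end{lem}

\begin{proof}
For $1\le j\le r$, let
\[
M_j=\max_{|\alpha|=j}\max\Big\{|\partial^\alpha\mathbf w|,\ \sup_{s\le t}\|\partial^\alpha X_s\|_{L^{2r/j}}\Big\}<\infty .
\]
Suppose that $D=D(t)\le2\rho_r$. We show by induction that $M_j\le3D$. Fix $|\alpha|=j$ and write $\nu=2r/j$, $Z=\partial^\alpha X$, $z=\E Z=\partial^\alpha m$ and $Y=Z-z$. Let $(\tilde X,\tilde Z)$ be an independent copy of $(X,Z)$, with expectation $\tilde\E$. By the chain rule,
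\begin{equation}\label{Z}
\mathrm dZ=\big\{-\kappa Z+A_sZ_s+\tilde\E[A'_s\tilde Z_s]+A''_s\partial^\alpha\mathbf w+R(s)\big\}\dd s+\vv H(s)\dd B .
\end{equation}
Here $A=D_1F+D_2F\,\tilde\E D_1\phi$, $A'=D_2F\,D_2\phi$ and $A''=D_3F$ are bounded, and $\|A\|\le\ell$ by ({\bf A2}). Each term of $R$ contains at least two derivatives of $X$, $\tilde X$ or $\mathbf w$, whose orders add up to $j$. H\"older's inequality with the exponents $2r/i$ and the induction hypothesis thus give, for $s\le t$,
\[
\|R(s)\|_{L^\nu}\le C_rD^2,\qquad\|H(s)\|_{L^\nu}\le C_r(M_j+D^2).
\]

Let $\bar A,\bar A',\bar A''$ be the deterministic operators obtained by replacing $X_s$ and $\tilde X_s$ with $m_s$. By Lemma \ref{mean} they differ from $A,A',A''$ by at most $C_r\vv$ in $L^\nu$. Hence
\[
W(s):=A_sz_s+\tilde\E[A'_s\tilde Z_s]+A''_s\partial^\alpha\mathbf w
\]
is within $C_r\vv M_j$ of a deterministic vector in $L^\nu$. For the middle term, use the Cauchy--Schwarz inequality under $\tilde\E$. Since $\E Y_s=0$, we also have $|\E[A_sY_s]|=|\E[(A_s-\bar A_s)Y_s]|\le C_r\vv M_j$. Subtracting from \eqref{Z} its expectation, we obtain
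\[
\mathrm dY=\{-\kappa Y+A_sY_s+f(s)\}\dd s+\vv H(s)\dd B,\qquad Y_0=0,
\]
where $f=W-\E W-\E[AY]+R-\E R$ satisfies $\|f(s)\|_{L^\nu}\le C_r(\vv M_j+D^2)$. Lemma \ref{halanay} now gives
\[
M_j\le D+C_r\vv M_j+C_rD^2 .
\]
Take $\vv_r$ and $\rho_r$ so small that $C_r\vv_r\le1/2$ and $2C_r\rho_r\le1/2$ for all the constants $C_r$ above. Then $M_j\le3D$, as claimed.

Taking expectations in \eqref{Z} now yields $|\dot z(t)|\le\kappa D+CM_j+C_rD^2\le\Lambda D(t)$, where $\Lambda$ depends only on $\kappa$ and the first derivatives of $F$ and $\phi$. This holds at every time at which $D\le2\rho_r$. Since $D$ is continuous, Gronwall's inequality completes the proof.
\end{proof}

For $r=k=1$ the conclusions are homogeneous, so the smallness of $D$ is not needed. In particular, for $\vv\le\vv_1$,
\begin{equation}\label{apriori}
|h|\le|h|_{w,T}\le C\e^{\Lambda T}|h| .
\end{equation}

We quote two results of semialgebraic geometry. Part (a) is the Yomdin--Gromov algebraic lemma \cite[3.3]{Gr}; see also \cite[Section 1.1]{BN}. Part (b) is Yomdin's quantitative Sard theorem for polynomials; see \cite{Y83} and \cite[Chapter 7]{YC}.

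\begin{lem}\label{alg}
{\rm(a)} A $k$-dimensional subset of $[-1,1]^N$ defined by polynomial equations and inequalities is the union of the images of at most $C$ maps of class $C^r$ on $Q$, whose derivatives up to order $r$ are bounded by $C$. Here $C$ depends only on $N$, $r$ and the sum of the degrees.

{\rm(b)} Let $P:\R^k\to\R^N$ be a polynomial map of degree at most $r$, and let $\gamma_1\ge\dots\ge\gamma_k\ge0$. Consider the set of $x\in Q$ at which the $i$-th singular value of $DP(x)$ is at most $\gamma_i$ for every $i$. Its image under $P$ can be covered by $C(k,N,r)\prod_i(1+\gamma_i)$ unit balls.
\end{lem}

For a $C^r$ map $u$ from $Q$ to a Banach space, put $[u]=\sup_Q\max_{1\le|\alpha|\le r}\|\partial^\alpha u\|$. Call a $C^r$ map $\chi:Q\to Q$ a \emph{reparametrization} if $[u\circ\chi]\le[u]$ for all such $u$. This implies $[\chi]\le1$. Conversely, by the chain rule, it holds when $[\chi]$ is less than a constant depending on $k$ and $r$. To \emph{subdivide at scale} $s\le1$ means to cover $Q$ by at most $(3/s)^k$ open subcubes of side $s$ and to compose with the homotheties onto them. These homotheties are reparametrizations.

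\begin{lem}\label{banach}
Let $g$ be a $C^r$ map from $Q$ to a Banach space, and let $K\ge1$. Each set below is covered by the images of the stated number of reparametrizations $\chi$ with $[g\circ\chi]\le1$. The constant $C$ depends only on $k$ and $r$.
\begin{enumerate}
\item[\rm(i)] If the partial derivatives of $g$ of order $r$ are bounded by $K$, and $R\ge1$, then $CK^{k/r}R^k$ of them cover $\{x:\|g(x)\|\le R\}$.
\item[\rm(ii)] If $[g]\le K$ and $\Delta>0$, then $CK^{k/r}(1+\log K)^k\Delta$ of them cover
\[
\big\{x:\ \vol\{h\in\R^k:|h|\le1,\ \|Dg(x)h\|\le1\}\ge1/\Delta\big\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Subdivide at scale $K^{-1/r}$. This costs a factor $CK^{k/r}$, makes the derivatives of order $r$ at most $1$, and does not decrease the volume in (ii). Let $P$ be the Taylor polynomial of $g$ of degree $r-1$ at the centre of $Q$. Then $g-P$ and its derivatives up to order $r$ are bounded by $C$. The coefficients of $P$ span a space of dimension $N\le C$. By John's theorem we may regard $P$ as a map into Euclidean $\R^N$, at the cost of constants.

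(i) Where $\|g\|\le R$ we have $|P|<C'R$. Apply Lemma \ref{alg}(a) to the graph of $P/(C'R)$ over $\{x\in Q:|P(x)|<C'R\}$. This gives at most $C$ maps $\chi:Q\to Q$ that cover our set, with $[\chi]\le C$ and $[P\circ\chi]\le CR$. Hence $[g\circ\chi]\le CR$. Subdivide at scale $1/(C''R)$ with $C''$ large.

(ii) At a point of this set, the singular values $\gamma_i$ of $DP$ satisfy $\prod_i(1+\gamma_i)\le C\Delta$ and $\gamma_i\le CK$. Rounding each $1+\gamma_i$ up to a power of $2$ divides the set into $C(1+\log K)^k$ classes. By Lemma \ref{alg}(b), the image of each class under $g$ is covered by $C\Delta$ balls of radius $C$. For each centre $z$, apply (i) to $g-z$ with $K=1$.
\end{proof}

Now consider an affine map $\iota(y)=w+Uy$ from $\R^k$ to $\R^q$, with $k\le p+1$. Put
\[
\|h\|_{y,t}=\max\Big\{|h|,\sup_{0\le s\le t}|\nabla_wm^{\iota(y)}(s)Uh|\Big\},\qquad
v(y,t)=\vol\{h\in\R^k:\|h\|_{y,t}\le1\}.
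\]
Given $r$ and $\rho$, a \emph{$t$-chart} is a $C^r$ map $\psi:Q\to\R^k$ such that
\[
[\psi]\le\rho,\qquad[\iota\circ\psi]\le\rho,\qquad[m^{\iota\circ\psi}(s)]\le\rho\quad\text{for }-r_0\le s\le t .
\]
In particular, $\|\partial_i\psi(x)\|_{\psi(x),t}\le\rho$. Part (ii) of the next lemma will be used in Section \ref{s4}.

\begin{lem}\label{cover}
Let $\beta>0$, and fix $r\ge2$ with
\begin{equation}\label{r}
(p+1)(\Lambda+1)/(r-1)\le\beta/3 .
\end{equation}
There are $\rho\in(0,\rho_r]$ and $\eta\in(0,1]$ such that the following holds for $\vv\le\vv_r$, $R\ge1$ and $\|U\|\le R$.
\begin{enumerate}
\item[\rm(i)] If $\delta\le\eta$, the set $\{|y|\le R:d_n(\iota(y),w)\le\eta\}$ is covered by the images of at most $C\e^{\beta T}$ $T$-charts.
\item[\rm(ii)] The set $\{|y|\le R:v(y,T)\ge1/\Delta\}$ is covered by the images of at most $C\e^{\beta T}\Delta$ $T$-charts.
\end{enumerate}
The constant $C$ may depend on $\beta$, $r$ and $R$, but not on $w$, $U$, $n$ or $\Delta$.
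\end{lem}

\begin{proof}
In this proof $C_r$ depends only on $r$, $p$ and the coefficients. For $L\ge1$ to be chosen, put
\[
K=\e^{\Lambda L},\quad\rho=\rho_r/K,\quad N=\lceil T/L\rceil,\quad\tau_j=\min\{jL,T\},\quad I_j=[\tau_{j-1},\tau_j].
\]
The ball $\{|y|\le R\}$ is covered by $C$ affine $0$-charts. If $\psi$ is a $\tau_{j-1}$-chart, then by Lemma \ref{slave} the map
\[
g=\rho^{-1}(m^{\iota\circ\psi}-m^w)|_{I_j}:Q\to C(I_j;\R^d)
\]
satisfies $[g]\le K$. If $\chi$ is a reparametrization with $[g\circ\chi]\le1$, then $\psi\circ\chi$ is a $\tau_j$-chart. We attach to each $y$ a sequence of labels $l_1,\dots,l_N$, and cover the points with given labels by applying Lemma \ref{banach} for $j=1,\dots,N$.

(i) Let $u(t)=|m^{\iota(y)}(t)-m^w(t)|$ and $l_j=\lfloor\rho^{-1}\sup_{I_j}u\rfloor$. By Lemma \ref{mean}, $u$ is bounded and Lipschitz. For $y$ in our set it follows that $\int_0^Tu\le C_r\eta T$. For $j<N$ we also have $\sup_{I_j}u\le\eta^{-1/2}\int_{I_j}u+C_r\sqrt\eta$. Therefore
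\[
\sum_jl_j\le S:=C_r\rho^{-1}(\sqrt\eta\,T+1).
\]
There are at most $2^{N+S}$ such sequences. At step $j$, use Lemma \ref{banach}(i) with radius $1+l_j\le\e^{l_j}$. The total number of charts is at most
\begin{equation}\label{count1}
C\,(C_rK^{k/r})^N\e^{(k+1)S}.
\end{equation}

(ii) Let $l_j=\lceil\log_2(v(y,\tau_{j-1})/v(y,\tau_j))\rceil\ge0$. Suppose that $y=\psi(x)$ for a $\tau_{j-1}$-chart $\psi$, and put $\Gamma=\rho^{-1}D\psi(x)$. Let $\mathsf B_j\subset\mathsf B_{j-1}$ be the unit balls of $\|\cdot\|_{y,\tau_j}$ and $\|\cdot\|_{y,\tau_{j-1}}$. Then $\Gamma$ maps the Euclidean unit ball into $\sqrt k\,\mathsf B_{j-1}$. By the usual packing argument, the latter set is covered by $C_r2^{l_j}$ translates of $\frac12\mathsf B_j$. The preimage of one of these translates meets $\{|h|\le\frac12\}$ in a set of volume at least $2^{-l_j}/C_r$. The difference $h$ of two points of this set satisfies
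\[
|h|\le1,\qquad\|Dg(x)h\|\le\|\Gamma h\|_{y,\tau_j}\le1 .
\]
So at step $j$ we can use Lemma \ref{banach}(ii) with $C_r2^{l_j}$ in place of $\Delta$.

On our set, $\prod_j2^{l_j}\le C2^N\Delta$. By \eqref{apriori}, $\sum_jl_j\le S':=N+2k\Lambda T+C$. The number of label sequences is therefore at most
\[
\e^{S'/L}\Big(\sum_{l\ge0}\e^{-l/L}\Big)^N\le C(C_rL)^N .
\]
The total number of charts is at most
\begin{equation}\label{count2}
C\,(C_rL^{k+1}K^{k/r})^N\Delta .
\end{equation}

By \eqref{r}, $K^{kN/r}\le C\e^{\beta T/3}$. Choose $L$ so that $C_rL^{p+2}\le\e^{\beta L/3}$; this fixes $\rho$. Then choose $\eta$ so that $(p+2)C_r\sqrt\eta/\rho\le\beta/3$. The lemma follows from \eqref{count1} and \eqref{count2}.
\end{proof}

For the rest of this section, $\beta,r,\rho,\eta$ are as in Lemma \ref{cover}, $\vv\le\vv_r$ and $\delta\le\eta$. The next lemma provides the list described in the introduction.

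\begin{lem}\label{list}
For $A\ge1$ and $\|U\|\le R$, the set
\[
\big\{|y|\le R:\ d_n(\iota(y),w)\le\eta,\quad\|h\|_{y,T}\ge A|h|\text{ for all }h\in\R^k\big\}
\]
is covered by $C\e^{2\beta T}$ balls of radius $1/A$, with $C$ independent of $w$, $U$, $n$ and $A$.
\end{lem}

\begin{proof}
By \eqref{apriori} we may assume that $A\le C\e^{\Lambda T}$. Let $\psi$ be one of the charts of Lemma \ref{cover}(i), and put $g=A(\partial_1\psi,\dots,\partial_k\psi)$, normed by the largest length of a column. If $\psi(x)$ belongs to our set, then $\|g(x)\|\le1$. Apply Lemma \ref{banach}(i) to $g$, with $r-1$ in place of $r$, with $K=A$ and with radius $1$. By \eqref{r}, we obtain at most $CA^{k/(r-1)}\le C\e^{\beta T}$ maps $\chi$. Discard those whose image misses $\{\|g\|\le1\}$. The others satisfy $\|g\circ\chi\|\le1+k$ on $Q$, so $\psi\circ\chi(Q)$ has diameter at most $C/A$.
\end{proof}

Fix $R_0\ge\operatorname{diam}\Theta$, and define two subsets of $\R^p$:
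\begin{align*}
\mathcal N_n(w,V)&=\{|h|\le R_0:\ d_n(w+Vh,w)\le\eta\},\\
\mathcal N^0_n(w,V)&=\{|h|\le1/n:\ d_n(w+Vh,w)\le1/n\}.
\end{align*}
Both are neighbourhoods of the origin.

\begin{lem}\label{slice}
For almost every $(w,V)$,
\[
\lim_{n\to\infty}\frac{\vol\{h\in\mathcal N_n(w,V):|h|\ge n^3\e^{4\beta T}/s_{p+1}(w,T)\}}{\vol\mathcal N_n^0(w,V)}=0 .
\]
\end{lem}

\begin{proof}
We adjoin to $V$ an auxiliary column $z\in\R^q$. For $U=(V,z)$ put
\[
\varsigma(w,U)=\min_{y\in\R^{p+1},\,|y|=1}\max\Big\{1,\sup_{0\le t\le T}|\nabla_wm^w(t)Uy|\Big\}.
\]
Let $\mathcal B_n$ be the closed set of triples $(w',V,z)$ for which some $h\in\mathcal N_n(w',V)$ satisfies
\begin{equation}\label{bad}
|h|\,\varsigma(w'+Vh,(V,z))\ge\e^{4\beta T}.
\end{equation}

\emph{Step 1: the set $\mathcal B_n$ is small.} We claim that, for bounded Borel sets $\mathcal K$ and large $n$,
\begin{equation}\label{small}
\vol(\mathcal B_n\cap\mathcal K)\le C_{\mathcal K}(1+T)\e^{-2\beta T}.
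\end{equation}
Fix $(w',V_0,z)$ in a bounded set and put $U_0=(V_0,z)$. Consider the matrices $V=V_0+zu^*$ with $u\in\R^p$, $|u|\le1$. The matrix $(V,z)$ is $U_0$ times a shear which, like its inverse, has norm at most $2$. Hence $\varsigma(\cdot,(V,z))\le2\varsigma(\cdot,U_0)$.

Suppose that $h\in\mathcal N_n(w',V)$ satisfies \eqref{bad}. Let $A$ be the power of $2$ with $A\le\varsigma(w'+Vh,U_0)<2A$. By \eqref{apriori} there are at most $C(1+T)$ possible values of $A$. We have $|h|\ge\e^{4\beta T}/(4A)$. Moreover, $y=(h,u\cdot h)$ belongs to the set of Lemma \ref{list} for $\iota(y)=w'+U_0y$ and a fixed large $R$. It therefore lies in one of $C\e^{2\beta T}$ balls of radius $1/A$, and these balls do not depend on $u$. If $(h_*,c_*)$ is the centre of that ball, then for large $n$,
\[
|h_*|\ge\e^{4\beta T}/(8A),\qquad|u\cdot h_*-c_*|\le2/A .
\]
This confines $u$ to a slab of width at most $32\e^{-4\beta T}$. Consequently,
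\[
\vol\{|u|\le1:(w',V_0+zu^*,z)\in\mathcal B_n\}\le C(1+T)\e^{-2\beta T}.
\]
Integrate over $(w',V_0,z)$ in a sufficiently large ball. For each $u$, the map $(V_0,z)\mapsto(V_0+zu^*,z)$ preserves volume, so \eqref{small} follows.

\emph{Step 2: few neighbours of a typical point lie in $\mathcal B_n$.} Put
\[
f_n(w,V,z)=\frac{\vol\{h\in\mathcal N_n(w,V):|h|\,\varsigma(w,(V,z))\ge\e^{4\beta T}\}}{\vol\mathcal N^0_n(w,V)} .
\]
If $h$ is counted in the numerator and $w'=w+Vh$, then $h'=-h$ belongs to $\mathcal N_n(w',V)$ and satisfies \eqref{bad}. Changing variables gives, for a bounded set $\mathcal K'$ that depends on $\mathcal K$,
\begin{equation}\label{transport}
\int_{\mathcal K}f_n\le\int_{\mathcal B_n\cap\mathcal K'}\bigg(\int_{\mathcal N_n(w',V)}\frac{\mathrm dh'}{\vol\mathcal N_n^0(w'+Vh',V)}\bigg)\dd w'\dd V\dd z .
\end{equation}
Apply Lemma \ref{cover}(i) with $\iota(h')=w'+Vh'$, and subdivide the charts at scale $1/(pn)$. This covers $\mathcal N_n(w',V)$ by $Cn^p\e^{\beta T}$ Borel sets $E$, each of diameter at most $1/n$ both in the Euclidean metric and in $d_n(\iota(\cdot),\iota(\cdot))$. For $h'\in E$ we have $E-h'\subset\mathcal N_n^0(w'+Vh',V)$. So each $E$ contributes at most $1$ to the inner integral in \eqref{transport}. By \eqref{small},
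\[
\int_{\mathcal K}f_n\le Cn^p(1+T)\e^{-\beta T}.
\]
Since $T=n\delta$, this is summable in $n$. Hence $f_n\to0$ almost everywhere.

\emph{Step 3: comparison of $\varsigma$ with $s_{p+1}$.} Fix $w$. By John's theorem, there is a $(p+1)\times q$ matrix $\Pi_n$ with orthonormal rows such that
\[
|h|_{w,T}\ge q^{-1/2}s_{p+1}(w,T)\,|\Pi_nh|,\qquad h\in\R^q .
\]
If $U$ has independent standard Gaussian entries, so does the square matrix $\Pi_nU$. If its least singular value is at most $n^{-2}$, then one of its columns lies within $\sqrt{p+1}\,n^{-2}$ of the span of the others. This has probability at most $Cn^{-2}$. By the Borel--Cantelli lemma, for almost every $U$ and all large $n$,
\[
\varsigma(w,U)\ge\frac{\min_{|y|=1}|Uy|_{w,T}}{1+\|U\|}\ge n^{-3}s_{p+1}(w,T).
\]
Together with Step 2 and Fubini's theorem, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $\vv_0\le\min\{\vv_r,\eta^2/4\}$ such that $C\vv_0<1/4$ for the constant in \eqref{noise}. Then almost surely $\Psi_n(\theta_0)\le\vv/4$ for all large $n$. By the triangle inequality and the openness of $\Theta$, for large $n$,
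\[
\mathcal N_n^0(w_0,V)\subset\Theta_n-\theta_0\subset\mathcal N_n(w_0,V).
\]
The map $(a,V)\mapsto(a+V\theta_0,V)$ preserves volume, so Lemma \ref{slice} applies at $(w_0,V)$ for almost every $(a,V)$. Eventually, then, more than half of the volume of $\Theta_n$ lies within $n^3\e^{4\beta T}/s_{p+1}(w_0,T)$ of $\theta_0$. Each coordinate of $\hat\theta_n-\theta_0$ obeys the same bound. Hence $|\hat\theta_n-\theta_0|\le\e^{5\beta T}/s_{p+1}(w_0,T)$ for large $n$. Replace $\beta$ by $\beta/5$.
\end{proof}

\section{The lower bounds}\label{s4}

In this section an estimator $\tilde\theta_n$ may be any measurable function of the whole path on $[0,T]$. We write $\PP_\theta$ for the law of $X^{a+V\theta}$.

\begin{thm}\label{lower}
Assume {\rm({\bf A1})}, {\rm({\bf A2})} and {\rm({\bf B})}. For every $\beta>0$ there is $\vv_0>0$ with the following property. Let $\vv\le\vv_0$, and let $\delta$, $(a,V)$ and the estimators $\tilde\theta_n$ be arbitrary. Then for almost every $\theta_0\in\Theta$, almost surely,
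\[
|\tilde\theta_n-\theta_0|\ge\frac{\e^{-\beta T}}{s_p(w_0,T)}\qquad\text{for all large }n .
\]
\end{thm}

When the $p$-th and $(p+1)$-th exponents exist and coincide, Theorems \ref{upper} and \ref{lower} determine the best exponent up to $\beta$. When they differ, Theorem \ref{upper} still cannot be improved in general.

\begin{thm}\label{sharp}
Let $\lambda_1\ge\dots\ge\lambda_{p+1}\ge0$ with $\lambda_p>0$. There is a family with $q=p+1$ that satisfies {\rm({\bf A1})}, {\rm({\bf A2})} and {\rm({\bf B})}, has
\[
C^{-1}\e^{\lambda_iT}\le s_i(w,T)\le C\e^{\lambda_iT}\qquad\text{for all }i,\ w,\ T\text{ and }\vv,
\]
and has the following property. Let $\vv$, $\delta$ and $a$ be arbitrary, and let the first $p$ rows of $V$ be linearly independent. For every $\lambda>\lambda_{p+1}$ and all estimators $\tilde\theta_n$, the set
\[
\{\theta\in\Theta:\ \PP_\theta(|\tilde\theta_n-\theta|\le\e^{-\lambda T})\to1\}
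\]
has volume zero. If the last row of $V$ vanishes, this holds for every $\lambda>0$.
\end{thm}

The last assertion shows that exceptional subfamilies do occur in Theorem \ref{upper}. Here is the family.

\begin{exa}\label{cat}
The matrix $\mathsf A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has unit eigenvectors $e_\pm$ with eigenvalues $\varkappa^{\pm1}$, where $\varkappa=(3+\sqrt5)/2$. Let $\mathsf M$ be the compact three-manifold obtained from $\mathbb T^2\times\R$ by identifying $(x,s+\log\varkappa)$ with $(\mathsf Ax,s)$. It carries the flow $\varphi_t(x,s)=(x,s+t)$. Embed $\mathsf M$ in $\R^7$ and extend the generator of $\varphi_t$ to a smooth compactly supported vector field $f$. The curve $\gamma(u)=(ue_+,0)\in\mathsf M$, $u\in\R$, has bounded derivatives of all orders, and
\begin{equation}\label{expand}
C^{-1}\e^t\le|\partial_u\varphi_t(\gamma(u))|\le C\e^t,\qquad t\ge0 .
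\end{equation}
Let $\pi$ be smooth, compactly supported and equal to the identity on a ball containing $\mathsf M-\mathsf M$. With initial segment $0$, consider the $\R^7$-valued components
\[
\mathrm dX^i=\big\{-X^i+\pi(\E X^i)+\lambda_if(\E X^i+\gamma(w_i))\big\}\dd t+\vv\dd B^i,\qquad1\le i\le p+1,
\]
driven by independent Brownian motions. The parameter enters the drift only, and ({\bf A1}), ({\bf A2}), ({\bf B}) hold. The mean of the $i$-th component is $\varphi_{\lambda_it}(\gamma(w_i))-\gamma(w_i)$. By \eqref{expand}, $|h|_{w,T}$ is comparable to $\max_i\e^{\lambda_iT}|h_i|$, so $s_i(w,T)$ is comparable to $\e^{\lambda_iT}$.

The vector $X(T)$ is Gaussian, with a known covariance at most $\vv^2I/2$. So, for $V$ as in Theorem \ref{sharp} and large $T$, the Fisher information of the last observation alone is at least $C^{-1}\e^{2\lambda_pT}I$. If $\lambda_{p+1}=0$, the information thus grows exponentially in every direction, and yet no estimator has an exponential rate on a set of positive volume.
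\end{exa}

Our results also answer the question about deterministic systems recalled in the introduction.

\begin{cor}\label{det}
Let $x^w$ solve \eqref{dde} under the conditions of Remark \ref{embed}. Suppose that the data are $x^{w_0}(t_k)+e_k$, $1\le k\le n$, and define $s_i$ and $\hat\theta_n$ with $m^w=x^w$.
\begin{enumerate}
\item[\rm(i)] The conclusion of Theorem \ref{upper} holds simultaneously for all error sequences with $\limsup_nn^{-1}\sum_{k\le n}|e_k|^2<\vv/4$, where $\vv\le\vv_0$ is the threshold in \eqref{contrast} and $\delta\le\vv_0$.
\item[\rm(ii)] If the errors are independent with a common nondegenerate Gaussian law, the conclusion of Theorem \ref{lower} holds for every $\beta>0$ and every estimator based on these data.
\end{enumerate}
\end{cor}

We prepare the proof of Theorem \ref{lower} with two lemmas. Let $\beta\le1/3$, take $r$ and $\rho$ from Lemma \ref{cover}, and let $\vv\le\vv_r$. Charts now refer to $k=p$ and $\iota(\theta)=a+V\theta$, and constants may depend on $V$ and $\Theta$. For powers of two $\Delta$ and $A$, put
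\[
\Theta_{\Delta,A}=\{\theta\in\Theta:\ 1/\Delta\le v(\theta,T)<2/\Delta,\quad A\le s_p(\iota(\theta),T)<2A\},\qquad\varrho=\e^{-3\beta T}/A .
\]
By \eqref{apriori}, at most $C(1+T)^2$ of these sets are nonempty, and for those $1\le A\le C\e^{\Lambda T}$.

\begin{lem}\label{volume}
For every $T$-chart $\psi$ and every $z\in\R^p$,
\[
\vol\{\theta\in\Theta_{\Delta,A}\cap\psi(Q):|\theta-z|\le\varrho\}\le C\e^{-2\beta T}/\Delta .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{banach}(i) to $g=(\psi-z)/\varrho$, with $K=1/\varrho$ and radius $1$. By \eqref{r}, this gives at most $C\varrho^{-p/r}\le C\e^{\beta T}$ charts $\bar\psi=\psi\circ\chi$ that cover the set. If $\theta=\bar\psi(x)$, every column of $D\bar\psi(x)$ lies in the symmetric convex body
\[
\{h:\|h\|_{\theta,T}\le1,\ |h|\le\varrho\}.
\]
By John's theorem, the volume of this body is at most $Cv(\theta,T)\,\varrho\min_{|h|=1}\|h\|_{\theta,T}$, since the longest axis of the ellipsoid is cut to length $2\varrho$. By \eqref{si}, the minimum is at most $(1+\|V\|)s_p(\iota(\theta),T)$; this is also true when $V$ has a kernel. Hence $|\det D\bar\psi(x)|\le C\e^{-3\beta T}/\Delta$ whenever $\bar\psi(x)\in\Theta_{\Delta,A}$. The area formula finishes the proof.
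\end{proof}

\begin{lem}\label{tv}
Assume {\rm({\bf B})}. Let $\psi$ be a $T$-chart, and let $\theta,\theta'$ lie in the image of one subcube of side $n^{-3}$. Then the total variation distance between $\PP_\theta$ and $\PP_{\theta'}$ on $[0,T]$ is at most $C\vv^{-1}n^{-2}$.
\end{lem}

\begin{proof}
Integrating the first estimate of Lemma \ref{slave} along a segment in the subcube gives
\[
|\iota(\theta)-\iota(\theta')|+\sup_{t\le T}\|X_t^{\iota(\theta)}-X_t^{\iota(\theta')}\|_{L^2}\le Cn^{-3}.
\]
Freeze the two flows of laws. We obtain two Lipschitz path-dependent SDEs with the same initial segment and the same uniformly elliptic diffusion coefficient. Their drifts differ by at most $Cn^{-3}$, uniformly in the path. By Girsanov's theorem, the relative entropy is at most $C\vv^{-2}Tn^{-6}$. Now use Pinsker's inequality and $T\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
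Cover $\Theta_{\Delta,A}$ by the charts of Lemma \ref{cover}(ii) and subdivide at scale $n^{-3}$. This partitions $\Theta_{\Delta,A}$ into at most $Cn^{3p}\e^{\beta T}\Delta$ Borel sets $E$, each contained in the image of one subcube. Choose $\theta'\in E$. By Lemma \ref{tv}, Fubini's theorem and Lemma \ref{volume},
\begin{align*}
\int_E\PP_\theta(|\tilde\theta_n-\theta|\le\varrho)\dd\theta
&\le\E_{\theta'}\vol\{\theta\in E:|\theta-\tilde\theta_n|\le\varrho\}+C\vv^{-1}n^{-2}\vol E\\
&\le C\e^{-2\beta T}/\Delta+C\vv^{-1}n^{-2}\vol E .
\end{align*}
Summing over $E$, $\Delta$ and $A$, we obtain
\[
\int_\Theta\PP_\theta\Big(|\tilde\theta_n-\theta|\le\frac{\e^{-3\beta T}}{s_p(\iota(\theta),T)}\Big)\dd\theta
\le C(1+T)^2n^{3p}\e^{-\beta T}+C\vv^{-1}n^{-2}.
\]
The right side is summable in $n$. So the integrand is summable for almost every $\theta$, and the Borel--Cantelli lemma applies. Replace $\beta$ by $\beta/3$.
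\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We take the family of Example \ref{cat} and use homoclinic pairs, as in \cite{La}. Write $(1,0)=c_+e_++c_-e_-$, where $c_+\ne0$, and let $u=c_+\varkappa^{-j}$ for an integer $j\ge0$. For integers $l\ge0$,
\[
\mathsf A^l(ue_+)=\varkappa^{l-j}c_+e_+\equiv-\varkappa^{j-l}c_-e_-\pmod{\mathbb Z^2}.
\]
Hence, uniformly in $x\in\R$,
\[
|\varphi_t(\gamma(x+u))-\varphi_t(\gamma(x))|\le C\e^{-|t-j\log\varkappa|},\qquad t\ge0 .
\]
Choose $h\in\R^p$ with $Vh=(1,0,\dots,0,c)^*$ for some $c\in\R$. Once the laws are frozen, the drifts at $\theta$ and $\theta+uh$ differ by a deterministic function. By the last display and \eqref{expand}, it is bounded by
\[
C\big(\e^{-|\lambda_1t-j\log\varkappa|}+|u|+|cu|\e^{\lambda_{p+1}t}\big).
\]
The relative entropy on $[0,T]$ is therefore at most $C\vv^{-2}\{1+Tu^2(1+c^2\e^{2\lambda_{p+1}T})\}$.

Fix $\lambda'\in(\lambda_{p+1},\lambda)$. If the last row of $V$ vanishes, then $c=0$ and we take any $\lambda'\in(0,\lambda)$ instead. Choose $j=j_n$ so that $|u_n|$ is comparable to $\e^{-\lambda'T}$. The relative entropy is then bounded in $n$ and $\theta$, while $|u_nh|>2\e^{-\lambda T}$ for large $n$. Put $\pi_n(\theta)=\PP_\theta(|\tilde\theta_n-\theta|\le\e^{-\lambda T})$. By the Bretagnolle--Huber inequality there is $c_0>0$ such that, for large $n$,
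\[
\pi_n(\theta)+\pi_n(\theta+u_nh)\le2-c_0\qquad\text{whenever }\theta,\ \theta+u_nh\in\Theta .
\]
Let $E$ be the set on which $\pi_n\to1$. Integrate over $E\cap(E-u_nh)$, whose volume tends to $\vol E$. Dominated convergence gives $2\vol E\le(2-c_0)\vol E$. Thus $\vol E=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{det}]
Use the drift of Remark \ref{embed} with $\sigma=0$. The proof of Theorem \ref{upper} uses the data only through the eventual bound $\Psi_n(\theta_0)\le\vv/4$, which gives (i). The proof of Theorem \ref{lower} uses ({\bf B}) and the data only through Lemma \ref{tv}. In the situation of that lemma the two signals differ by at most $Cn^{-3}$ at each sampling time. With Gaussian errors the total variation distance is then at most $C\sqrt n\,n^{-3}$, which gives (ii).
\end{proof}

\section{The growth of the sensitivities}\label{s5}

In general the mean does not solve a closed equation. Exponential growth of $s_i$ can nevertheless be deduced from the noiseless equation of \cite{RW}, whose drift is $f(\zeta,w)=b(\zeta,\delta_\zeta,w)$, with $\delta_\zeta$ the Dirac mass at $\zeta$. Fix $w_*\in\R^q$ and $\tau>0$, and give $\CC\times\R^q$ the maximum norm. For $x_0\in\CC$ and $\mathbf z=(z_0,h)\in\CC\times\R^q$, solve
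\[
\dot x(t)=f(x_t,w_*),\qquad\dot z(t)=Df(x_t,w_*)(z_t,h),
\]
and put $S(x_0,\mathbf z)=(x_\tau,(z_\tau,h))$. The following is a form of the cone condition of hyperbolic dynamics.
\begin{enumerate}
\item[({\bf C})] There are a set $\mathcal K\subset\CC\times(\CC\times\R^q)$ and $\lambda,\gamma>0$ such that, whenever $(x,\mathbf z)\in\mathcal K$ and $(x',\mathbf z')=S(x,\mathbf z)$, we have $\|\mathbf z'\|\ge\e^{\lambda\tau}\|\mathbf z\|$, and $\mathcal K$ contains every $(x'',\mathbf z'')$ with $\|x''-x'\|_\infty\le\gamma$ and $\|\mathbf z''-\mathbf z'\|\le\gamma\|\mathbf z'\|$.
\end{enumerate}

\begin{prop}
Assume {\rm({\bf A1})}, {\rm({\bf A2})} and {\rm({\bf C})}. Suppose that, for some $j_0$, we have $S^{j_0}(\xi^{w_*},(\nabla_w\xi^{w_*}h,h))\in\mathcal K$ for every unit vector $h$ in an $i$-dimensional subspace of $\R^q$. Let $0<\lambda'<\lambda$. If $\vv+|w-w_*|$ is small enough, then $s_i(w,T)\ge C^{-1}\e^{\lambda'T}$ for all $T$.
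\end{prop}

\begin{proof}
Put $\omega=\vv+|w-w_*|$. For such an $h$, let
\[
z=\nabla_wm^wh,\qquad\mathbf z^j=(z_{j\tau},h),\qquad N(t)=\max\Big\{1,\sup_{-r_0\le s\le t}|z(s)|\Big\}.
\]
Take expectations in \eqref{sde} and in \eqref{Z} with $r=1$. Lemmas \ref{mean} and \ref{slave} give
\[
|\dot m^w(t)-f(m^w_t,w_*)|\le C\omega,\qquad|\dot z(t)-Df(m^w_t,w_*)(z_t,h)|\le C\omega N(t),
\]
and $N(t+\tau)\le\e^{\Lambda\tau}N(t)$. By Gronwall's inequality, the two components of $(m^w_{(j+1)\tau},\mathbf z^{j+1})$ differ from those of $S(m^w_{j\tau},\mathbf z^j)$ by at most $C_1\omega$ and $C_1\omega N(j\tau)$ respectively, and
\[
N((j+1)\tau)\le\max\{N(j\tau),\ C_1\|\mathbf z^j\|+C_1\omega N(j\tau)\}.
\]
Choose $C_2\ge2C_1$, independent of $\omega$ and $h$, with $N((j_0+1)\tau)\le C_2$. We claim that, for small $\omega$ and all $j>j_0$,
\[
(m^w_{j\tau},\mathbf z^j)\in\mathcal K\qquad\text{and}\qquad N(j\tau)\le C_2\|\mathbf z^j\| .
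\]
For $j=j_0+1$ this follows from ({\bf C}), because the errors accumulated so far are $O(\omega)$ and all the tangent vectors have norm at least $|h|=1$. Suppose that it holds for $j$. Then the next error in the second component is at most $C_1C_2\omega\|\mathbf z^j\|$. For small $\omega$, ({\bf C}) puts the next pair in $\mathcal K$ and gives $\|\mathbf z^{j+1}\|\ge\e^{\lambda'\tau}\|\mathbf z^j\|$. If also $C_1\omega\le1/2$, then $N((j+1)\tau)\le C_2\|\mathbf z^j\|\le C_2\|\mathbf z^{j+1}\|$. This proves the claim, together with the geometric growth of $\|\mathbf z^j\|$. Finally, $|h|_{w,T}\ge\|\mathbf z^j\|$ when $r_0\le j\tau\le T$, and the result follows from \eqref{si}.
\end{proof}

\end{document}
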